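# A Short Convergence Proof for Sticky Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sticky sampling, the client selection rule of GlueFL (He et al., 2023), saves download bandwidth in federated learning (FL) by favoring recent participants. It comes with an $O(1/\sqrt T)$ convergence guarantee for smooth non-convex objectives, whose proof is a long calculation.

We give a self-contained proof of about one page. A single bound on how far a client moves in a round controls both the bias and the variance of the global update. The proof recovers both terms of the stated rate with explicit constants. It holds for every number of rounds and for sampling without replacement.

## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients. Only a few clients take part in each round, so a returning client may have a large update to download. GlueFL (He et al., 2023) reduces this cost with *sticky sampling*: most participants come from a small, slowly changing group, and the server reweights their updates to avoid bias.

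The main theorem of He et al. (their Theorem 2) bounds the convergence rate of this scheme. Its proof tracks client drift, mini-batch noise and client selection through separate calculations. We show that it is enough to track one quantity, the distance a client travels in a round.

This note makes three contributions:

⋆ We prove a one-round progress bound that needs neither a cap on the learning rate nor a case distinction.

⋆ We bound mini-batch noise and sampling noise together, in one second-moment computation.

⋆ We deduce the full GlueFL rate, with explicit constants and without any lemma from the FL literature.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N,\ K$ | number of clients, number sampled per round |
| $\mathcal S^t,\ S,\ C$ | sticky group in round $t$, its size, number sampled from it |
| $T,\ E,\ \gamma$ | rounds, local steps, learning rate |
| $\mathbf w^t,\ \mathbf w_i^{t,e}$ | global model, local model |
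| $\Delta^t,\ \Delta_i^t$ | global update, local update |

## 2 Motivation and Background

We first recall the FL problem and sticky sampling, in the notation of Table 1. We then describe the existing proof.

### 2.1 Federated Learning (FL)

Given weights $p_i\ge0$ that sum to one, the goal is to minimize
$$F(\mathbf w)=\sum_{i=1}^N p_iF_i(\mathbf w),\qquad \mathbf w\in\mathbb R^d,$$
where $F\ge F_*>-\infty$. Training starts from a fixed model $\mathbf w^1$. In round $t$, a participating client $i$ sets $\mathbf w_i^{t,0}=\mathbf w^t$ and computes
$$\mathbf w_i^{t,e+1}=\mathbf w_i^{t,e}-\gamma\,\mathbf g_i^{t,e}\quad(0\le e<E),\qquad \Delta_i^t=\mathbf w_i^{t,E}-\mathbf w^t .$$
Here $\mathbf g_i^{t,e}=\nabla f_i(\mathbf w_i^{t,e},\xi_i^{t,e})$ is a stochastic gradient on a fresh, independent mini-batch.

### 2.2 Sticky Sampling

Let $1\le C<K\le S$ and $K-C\le N-S$, so that the steps below are well defined. The first sticky group $\mathcal S^1$ is a uniformly random set of $S$ clients. Round $t$ has three steps:

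1. The server draws a set $\mathcal C^t$ of $C$ clients from $\mathcal S^t$. Independently, it draws a set $\mathcal R^t$ of $K-C$ clients from outside $\mathcal S^t$. Both draws are uniform and without replacement.
2. It sets $\mathbf w^{t+1}=\mathbf w^t+\Delta^t$, where
$$\Delta^t=\frac SC\sum_{i\in\mathcal C^t}p_i\Delta_i^t+\frac{N-S}{K-C}\sum_{i\in\mathcal R^t}p_i\Delta_i^t. \tag{1}$$
3. It forms $\mathcal S^{t+1}$ by replacing $K-C$ uniformly chosen members of $\mathcal S^t\setminus\mathcal C^t$ with $\mathcal R^t$.

### 2.3 Limitations of the Existing Analysis

The only earlier proof we know for this scheme is Appendix C of He et al. (2023). It bounds client drift by solving a recursion. It separates mini-batch noise from sampling noise with a lemma of Karimireddy et al. (2020), and then expands the squared update into five families of terms. Finally, it cancels part of this expansion against a negative term saved from the first-order estimate.

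The cancellation assumes $\gamma\le1/(EL_s)$, where $L_s$ is the smoothness constant. This condition is absent from the theorem, so larger learning rates need a separate argument. The expansion is also computed for sampling with replacement, whereas the algorithm samples without it.

## 3 Proof Design

Our proof rests on two choices.

**Keep local updates whole.** Given the past, the vectors $\Delta_i^t$ are independent, and each has mean square at most some number $D^2$. The variance calculation needs no other information about local training. The two groups are sampled independently, so one calculation serves both and no terms connect them.

**Expand at the expected next model.** Smoothness at this point produces the variance of $\Delta^t$, with no squared mean to cancel. The step to this point is deterministic given the past. By the mean value theorem, its effect on $F$ is a negative multiple of an inner product of two vectors. Both vectors are within $L_sD$ of $\nabla F(\mathbf w^t)$, whatever the learning rate.

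## 4 Convergence Analysis

We list the assumptions in §4.1 and state the theorem in §4.2. The complete proof is in Appendices A and B.

### 4.1 Assumptions

The assumptions are those of He et al. Stochastic gradients are unbiased, meaning $\mathbb E_\xi\nabla f_i(\mathbf w,\xi)=\nabla F_i(\mathbf w)$, and the following hold for every client $i$.

**Assumption 1 (Bounded Local Variance).** For all $\mathbf w$, $\ \mathbb E_\xi\|\nabla f_i(\mathbf w,\xi)-\nabla F_i(\mathbf w)\|^2\le\sigma^2$.

**Assumption 2 (Continuity and Smoothness).** $F_i$ is $L_c$-Lipschitz and $\nabla F_i$ is $L_s$-Lipschitz. In particular, $\|\nabla F_i\|\le L_c$.

The printed form of Assumption 1 in He et al. omits the square on the norm. We state the variance bound that their text describes and their proof uses.

### 4.2 Convergence Result

**Theorem 1** (Theorem 2 of He et al., with explicit constants). *Under Assumptions 1 and 2, run sticky sampling for any $T\ge1$ rounds with*
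$$\gamma=\sqrt{\frac1{E(\sigma^2+E)}\cdot\frac K{TA}},\qquad A=\frac KN\left(\frac{S^2}C+\frac{(N-S)^2}{K-C}\right)\sum_{i=1}^Np_i^2 .$$
*Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w^t)\|^2\le c_1\sqrt{\left(1+\frac{\sigma^2}E\right)\frac A{KT}}+c_2\,\frac K{TA},$$
*where $c_1=2(F(\mathbf w^1)-F_*)+L_s(1+L_c^2)$ and $c_2=2L_s^2(1+L_c^2)$. In particular, the same bound holds for $\min_t\mathbb E\|\nabla F(\mathbf w^t)\|^2$ and for $\mathbb E\min_t\|\nabla F(\mathbf w^t)\|^2$.*

**Comparison with the original statement.** The constants depend only on $L_s$, $L_c$ and $F(\mathbf w^1)-F_*$, which are the quantities He et al. treat as constant.

Their statement leaves the expectation implicit, but the bound cannot hold for every outcome. For example, give each client the two losses $\sin w\pm w$, use one sample per step, and start at $w=0$. For every $T$, with positive probability only $\sin w-w$ is ever drawn. The model then stays at $0$, where $F'=1$.

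**Comparison with FedAvg.** Take $S=C=0$, and omit step 3 and all terms of the empty group. The proof then applies with a single group. For equal weights $A=1$, so the leading term is $O(1/\sqrt{KT})$ when $E\ge\sigma^2$.

## 5 Related Work

The algorithm and the rate are due to He et al. (2023). Our argument also draws on two lines of earlier work.

**Local and biased SGD.** Yu et al. (2019) give a short analysis of local SGD under full participation. They bound drift by summing the local steps. Lemma 1 does the same, but keeps the noise terms orthogonal to obtain the factor $\sigma^2/E$. Viewing a round as one biased gradient step is also established (e.g., Wang et al., 2022). Our inequality (5) has the form of the descent lemma of Ajalloeian and Stich (2020), which caps the step size. We use a bound on the length of the mean step in place of that cap.

**Client sampling.** Update (1) is a stratified Horvitz–Thompson (1952) estimator, and Lemma 2 uses the classical computation with pairwise inclusion probabilities. Chen et al. (2022) and Fraboni et al. (2022) apply such variance bounds in FL, for sufficiently small step sizes. The averaging over group membership at the end of Lemma 2 is taken from He et al.

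Perazzone et al. (2022) allow every step size when clients participate independently, but their sampling factor is $N$ times ours. Wang et al. (2026) treat uniform sampling without replacement under weaker noise and heterogeneity assumptions, through a longer chain of lemmas and with a step-size cap. Like them and Karimireddy et al. (2020), we assign virtual updates to idle clients.

These tools are standard. Our contribution is to combine them as in §3, which removes the recursion, the five-part expansion and the cancellation.

## 6 Conclusions

The convergence rate of sticky sampling follows from one displacement bound, one variance computation and the mean value theorem. The evolution of the sticky group matters only through the fact that each client belongs to it with probability $S/N$. Like the original theorem, the result concerns sticky sampling without masking.

## A Two Useful Facts

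The gradient of $F$ is $L_s$-Lipschitz. Integrating it along a segment gives
$$F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac{L_s}2\|\mathbf y-\mathbf x\|^2. \tag{2}$$
For any three vectors, expanding both sides gives
$$2\langle\mathbf a+\mathbf u,\mathbf a+\mathbf v\rangle=\|\mathbf a\|^2-\|\mathbf u\|^2-\|\mathbf v\|^2+\|\mathbf a+\mathbf u+\mathbf v\|^2. \tag{3}$$

## B Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given everything before round $t$, including $\mathbf w^t$ and $\mathcal S^t$. Write $\operatorname{Var}_tZ=\mathbb E_t\|Z-\mathbb E_tZ\|^2$.

For the analysis, let every client compute its update, whether or not it is sampled. This does not change (1). Given the past, $\Delta_1^t,\dots,\Delta_N^t,\mathcal C^t,\mathcal R^t$ are then mutually independent. Set
$$D^2=(1+L_c^2)\,\gamma^2E(E+\sigma^2).$$

We give the main argument in §B.1 and §B.2. It uses two estimates, which we prove from the assumptions in §B.3 and §B.4. Local models stay within root-mean-square distance $D$ of the global model (Lemma 1). The global update is unbiased, with expected variance at most $D^2A/K$ (Lemma 2).

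### B.1 Progress in one round

Let $\mathbf a=\nabla F(\mathbf w^t)$ and $\mathbf m=\mathbb E_t\Delta^t$. Apply (2) with $\mathbf x=\mathbf w^t+\mathbf m$ and $\mathbf y=\mathbf w^{t+1}$. The linear term has mean zero, so
$$\mathbb E_tF(\mathbf w^{t+1})\le F(\mathbf w^t+\mathbf m)+\tfrac{L_s}2\operatorname{Var}_t\Delta^t. \tag{4}$$

By Lemma 2, $\mathbf m=\sum_ip_i\mathbb E_t\Delta_i^t$, so $\|\mathbf m\|\le D$ by Lemma 1. Since the stochastic gradients are unbiased,
$$\mathbf m=-\gamma E(\mathbf a+\mathbf v),\qquad\text{where}\quad \mathbf v=\sum_{i=1}^N\sum_{e=0}^{E-1}\frac{p_i}E\,\mathbb E_t\big[\nabla F_i(\mathbf w_i^{t,e})-\nabla F_i(\mathbf w^t)\big].$$
The weights $p_i/E$ sum to one, so smoothness and Lemma 1 give $\|\mathbf v\|\le L_sD$.

By the mean value theorem, $F(\mathbf w^t+\mathbf m)-F(\mathbf w^t)=\langle\nabla F(\mathbf z),\mathbf m\rangle$ for some $\mathbf z$ between $\mathbf w^t$ and $\mathbf w^t+\mathbf m$. Write $\nabla F(\mathbf z)=\mathbf a+\mathbf u$. Then $\|\mathbf u\|\le L_s\|\mathbf m\|\le L_sD$, and (3) gives
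$$F(\mathbf w^t+\mathbf m)-F(\mathbf w^t)=-\gamma E\langle\mathbf a+\mathbf u,\mathbf a+\mathbf v\rangle\le-\frac{\gamma E}2\left(\|\mathbf a\|^2-2L_s^2D^2\right).$$
Together with (4), this yields
$$\mathbb E_tF(\mathbf w^{t+1})-F(\mathbf w^t)\le-\frac{\gamma E}2\left(\|\nabla F(\mathbf w^t)\|^2-2L_s^2D^2\right)+\frac{L_s}2\operatorname{Var}_t\Delta^t. \tag{5}$$

### B.2 Final convergence result

Take expectations in (5). They are finite because $F$ is Lipschitz and the updates are square integrable. Sum over $t$, and use $F\ge F_*$ and Lemma 2:
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w^t)\|^2\le\frac{2(F(\mathbf w^1)-F_*)+L_sD^2\,TA/K}{\gamma ET}+2L_s^2D^2 .$$
The prescribed learning rate gives
$$D^2=(1+L_c^2)\frac K{TA},\qquad\frac1{\gamma ET}=\sqrt{\left(1+\frac{\sigma^2}E\right)\frac A{KT}} .$$
Substituting these two values proves Theorem 1. ∎

### B.3 Bounded gap between local and global models

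**Lemma 1.** *For every client $i$ and every $0\le e\le E$, we have $\mathbb E_t\|\mathbf w_i^{t,e}-\mathbf w^t\|^2\le D^2$. In particular, $\mathbb E_t\|\Delta_i^t\|^2\le D^2$.*

*Proof.* We have
$$\mathbf w^t-\mathbf w_i^{t,e}=\gamma\sum_{j<e}\nabla F_i(\mathbf w_i^{t,j})+\gamma\sum_{j<e}\big(\mathbf g_i^{t,j}-\nabla F_i(\mathbf w_i^{t,j})\big).$$
The first sum has norm at most $EL_c$. The terms of the second are martingale differences, hence orthogonal, so that sum has mean square at most $E\sigma^2$. The triangle inequality in $L^2$, followed by Cauchy–Schwarz, gives
$$\mathbb E_t\|\mathbf w_i^{t,e}-\mathbf w^t\|^2\le\gamma^2\big(L_cE+\sigma\sqrt E\big)^2\le\gamma^2(L_c^2+1)(E^2+\sigma^2E)=D^2. \qquad ∎$$

### B.4 Bounded variance of the global update

**Lemma 2.** *In every round, $\mathbb E_t\Delta^t=\sum_{i=1}^Np_i\mathbb E_t\Delta_i^t$ and $\mathbb E[\operatorname{Var}_t\Delta^t]\le D^2A/K$.*

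*Proof.* Let $\mathcal G$ be either $\mathcal S^t$ or its complement. Say it has $n$ members, of which $k$ are drawn. Let $Z$ be its contribution to (1), and put $\boldsymbol\mu_i=p_i\mathbb E_t\Delta_i^t$.

Each member is drawn with probability $k/n$ and scaled by $n/k$, so $\mathbb E_tZ=\sum_{i\in\mathcal G}\boldsymbol\mu_i$. Adding the two groups proves the first claim.

Two distinct members are both drawn with probability $\rho\,(k/n)^2$, where $\rho=\frac{n(k-1)}{k(n-1)}\in[0,1]$. If $n=1$, take $\rho=0$. Separating the diagonal and off-diagonal terms, independence and Lemma 1 give
$$\mathbb E_t\|Z\|^2=\frac nk\sum_{i\in\mathcal G}p_i^2\,\mathbb E_t\|\Delta_i^t\|^2+\rho\Big(\|\mathbb E_tZ\|^2-\sum_{i\in\mathcal G}\|\boldsymbol\mu_i\|^2\Big)\le D^2\,\frac nk\sum_{i\in\mathcal G}p_i^2+\|\mathbb E_tZ\|^2 .$$
Given the past, the contributions of the two groups are independent, so their variances add:
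$$\operatorname{Var}_t\Delta^t\le D^2\Big(\frac SC\sum_{i\in\mathcal S^t}p_i^2+\frac{N-S}{K-C}\sum_{i\notin\mathcal S^t}p_i^2\Big).$$

The only random object on the right is $\mathcal S^t$. The rules that initialize and update it ignore the models and treat all clients alike, so $\Pr(i\in\mathcal S^t)=S/N$ for every $i$. Therefore
$$\mathbb E[\operatorname{Var}_t\Delta^t]\le\frac{D^2}N\left(\frac{S^2}C+\frac{(N-S)^2}{K-C}\right)\sum_{i=1}^Np_i^2=\frac{D^2A}K. \qquad ∎$$
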